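# Voting Is More Accurate than Weight Mixing for Distributed Conditional Maximum Entropy Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional maximum entropy model can be trained on $p$ machines by exchanging gradients, by letting independently trained models vote, or by averaging their weights. We determine, up to logarithmic factors, the best worst-case accuracy of each approach. With $N$ features and $m$ points per machine, the excess classification error for a well-specified model is $\sqrt{N/(pm)}$ for pooled training, $\sqrt{N/(pm)}+N/m$ for voting, and $\sqrt{N/m}$ for weight averaging. Thus voting matches pooled training on up to $m/N$ machines, while averaging is essentially no better than one machine, however the local weights are trained. The voting bound holds for every input distribution and every number of classes, requires no curvature, and depends only logarithmically on the norms of the features and weights. It rests on a local estimator whose bias is of the order of its variance.

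## 1 Introduction

Conditional maximum entropy (maxent) models [6] are often trained on samples too large for one machine. Mann et al. [15] compared three ways of distributing this work: the distributed gradient, majority vote, and mixture weight methods. Their experiments favored mixture weights. Their bound for that method, however, contains a term that does not decrease with the number of machines, and they gave no bound for voting. This leaves open whether independent training can recover the accuracy of pooled training, and which combination rule is better able to do so.

Most later work concerns averaging. Averaged estimators match the pooled one when the loss has enough curvature and the local samples are large enough [22, 19, 5], and the local fits can also be combined nonlinearly [14]. The curvature assumptions become restrictive when features are rare or some labels are nearly deterministic, as is common in language data. On the negative side, Shamir et al. [20] give a convex problem on which averaging empirical minimizers does not help. Arjevani and Shamir [2] prove a lower bound for one round of communication when the data are not randomly partitioned.

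Less is known about voting. A vote over three subsamples is optimal for noiseless learning [1, 18], and nearest neighbor classifiers can be combined by voting without loss of rate [17]. These results do not show that the error of a parametric classifier falls as $1/\sqrt p$.

This paper compares the three methods when the local training procedure can be chosen freely (Section 2). We prove that voting achieves the full $1/\sqrt p$ gain until the error reaches $N/m$, that no vote does better, and that no mixture weight method gains more than a power of $\log p$ (Section 3). The comparison is statistical: our local models are not log-linear, and our procedure for computing them takes time exponential in $N$.

The local estimator conditions on the sufficient statistic instead of fitting weights to it. That idea is classical [7] and underlies exact logistic regression [16]. Conditioning on a perturbed statistic is used for testing in [4], and our information bound follows an argument of Csiszár [8]. The new step extends unbiasedness to an unlabeled test point at only a second-order cost. Unlike bias reduction for smooth functionals [13], it uses no Taylor expansion.

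## 2 Distributed Training of Conditional Maxent Models

We first state the learning problem, then define the methods and compare their guarantees.

### 2.1 Learning Problem

Let $\mathcal Y$ be a finite set of classes, and let $\Phi:\mathcal X\times\mathcal Y\to\mathbb R^N$ satisfy $\|\Phi(x,y)\|\le R$. A weight vector $w$ defines the model $p_w[y|x]\propto\exp(w\cdot\Phi(x,y))$. Machine $k\in[1,p]$ holds a sample $S_k$ of $m\ge2$ points. All points are drawn independently from a distribution $D$, whose conditional law of $y$ given $x$ is denoted by $P_x$. For a norm bound $B>0$, set

$$\alpha=\min_{\|w\|\le B}\mathrm E_x\,\mathrm{KL}(P_x\,\|\,p_w[\cdot|x]),\qquad \varepsilon=\frac{N\log(e+RBm)}{m}.$$

Let $w^\star$ attain the minimum. We call $D$ *well specified* if $\alpha=0$. The excess error of a learned classifier $\hat y$ is

$$\mathcal E=\mathrm E\big[\max_yP_x(y)-P_x(\hat y(x))\big],$$

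where the expectation is over the training and the test point. The letters $c$ and $C$ denote positive absolute constants.

### 2.2 The Three Methods

The *distributed gradient method* fits a model to all $pm$ points. In the other two methods, machine $k$ applies an arbitrary procedure to $S_k$ alone. The procedures may differ between machines and may share random bits.

In a *voting method*, machine $k$ produces a real score function $g_k$, and the prediction is $\operatorname{argmax}_y\sum_kg_k(x,y)$. This covers both combination rules of [15]: a weighted vote over labels and an average of class probabilities. Our upper bounds use only these two rules.

In a *mixture weight method*, machine $k$ produces $w_k\in\mathbb R^N$, and the prediction is $\operatorname{argmax}_y(\sum_kw_k)\cdot\Phi(x,y)$. Mixing coefficients are absorbed into the $w_k$, so they too may depend on the local data.

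### 2.3 Microcanonical Local Models

Ordinary local fits are too biased for our purpose. For example, consider binary logistic regression with $w^\star=m$ and $x$ uniform on $\{1,m^{-2}\}$. The labels at $x=1$ force the maximum likelihood weight to be positive. The fitted probability at $x=m^{-2}$ is then at least the larger of $1/2$ and the observed frequency. Its bias is of order $m^{-1/2}$, and averaging does not reduce it.

We use the following procedure instead. Let $n=\lfloor m/2\rfloor+1$ and $\tau=1/(B\sqrt m)$.

1. Set aside $n-1$ points $(x_i,y_i)$. On the remaining points, compute a maximum likelihood vector $\hat w$ subject to $\|w\|\le B$.
2. Draw a standard Gaussian vector $g$, and define
$$Z=\sum_{i=1}^{n-1}\Phi(x_i,y_i)+\tau g,\qquad \Omega(z)=\sum_{u\in\mathcal Y^{n-1}}\exp\Big(-\frac{\|z-\sum_i\Phi(x_i,u_i)\|^2}{2\tau^2}\Big).$$
3. For a test point $x$ and each class $y_0$, let $K_{y_0}$ be the distribution on $\mathcal Y$ given below, and return $q$:
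$$K_{y_0}(y)\propto\Omega\big(Z+\Phi(x,y_0)-\Phi(x,y)\big),\qquad q[\cdot|x]=\sum_{y_0}p_{\hat w}[y_0|x]\,K_{y_0}.\tag{1}$$

In words, the test point receives a provisional label. All labels are then redrawn subject to keeping the feature totals nearly fixed. This is the microcanonical ensemble of statistical mechanics [12]. Replacing $\log\Omega$ by a linear function would give back a maxent model.

Rounding the feature vectors to within $1/(Bm^2)$ increases $\alpha$ by at most $2/m^2$. After rounding, $\Omega$ can be computed by convolutions on a grid, in time polynomial in $m$, $|\mathcal Y|$ and $RB$ for fixed $N$.

### 2.4 Comparison of Accuracies

Table 1 summarizes our results. The upper bounds hold for every feature map. The lower bounds already hold for two classes, when $N\le m$ and both $N$ and $RB/\sqrt N$ exceed a fixed power of $\log(pm)$.

| Method | Optimal excess error | Training traffic | Prediction traffic |
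|---|---|---|---|
| Distributed gradient | $\sqrt{N/(pm)}$ | $O(pN)$ per iteration | none |
| Voting | $\sqrt{N/(pm)}+N/m$ | none | one vote per machine |
| Mixture weight | $\sqrt{N/m}$ | $O(pN)$ | none |

Table 1: Minimax excess error for well-specified distributions, up to factors polylogarithmic in $p$, $m$ and $RB$. In a vote, each local model stays on its machine.

## 3 Theoretical Analysis

We first bound the bias and the spread of one local model. We then deduce the guarantees for voting and prove the lower bounds.

### 3.1 Upper Bounds

For distributions $a$ and $b$, let $H^2(a,b)=\sum_y(\sqrt{a(y)}-\sqrt{b(y)})^2$. Recall that $H$ is a metric, that $H^2$ is convex and at most $2$, and that $\|a-b\|_1^2\le4H^2(a,b)\le4\,\mathrm{KL}(a\|b)$. The inequalities $t^2-2\le2(t-1)^2$ and $(1+\sqrt2)^2\le6$ give

$$\sum_y(a-2b)_+\le2H^2(a,b),\qquad \sum_{y:\,b(y)>0}\frac{(\min(a,2b)-b)^2}{b}\le6H^2(a,b).\tag{2}$$

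The first lemma is a standard bound for maximum likelihood; see [21].

**Lemma 1.** *Let $\hat w$ maximize the likelihood of $m'\in[m/2,m]$ points subject to $\|w\|\le B$. Then $\mathrm E\,H^2(p_{\hat w}[\cdot|x],P_x)\le C(\varepsilon+\alpha)$.*

*Proof.* Let $W$ be a $1/(Rm)$-net of the ball with $|W|\le(1+2RBm)^N$, and let $\tilde w\in W$ be closest to $\hat w$. Define

$$\ell(w)=\prod_i\frac{p_w[y_i|x_i]}{P_{x_i}(y_i)},\qquad A(w)=1-\tfrac12\mathrm E_xH^2(p_w[\cdot|x],P_x).$$

For fixed $w$ we have $\mathrm E\sqrt{\ell(w)}=A(w)^{m'}$. Hence $\mathrm E[\sqrt{\ell(\tilde w)}\,A(\tilde w)^{-m'}]\le|W|$. Since $\log p_w[y|x]$ is $2R$-Lipschitz in $w$, we also have $\log\ell(\tilde w)\ge\log\ell(w^\star)-2$. By Jensen's inequality,

$$m'\,\mathrm E[-\log A(\tilde w)]\le\log|W|+m'\alpha/2+1.$$

The lemma follows from $1-A\le-\log A$ and $H^2(p_{\hat w}[\cdot|x],p_{\tilde w}[\cdot|x])\le2/m$. □

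Predicting the most probable class under a distribution $a$ has excess error at most $\|a-P_x\|_1$ at $x$. Lemma 1, applied to the pooled sample, therefore gives the upper bound in the first row of Table 1. Applied to one machine, with all others returning zero, it gives the upper bound in the last row.

The next theorem is our main tool. For a well-specified distribution, it shows that the error of the model (1) is of order $\sqrt\varepsilon$, while its bias is only of order $\varepsilon$.

**Theorem 1.** *For every distribution $D$, the local model $q$ satisfies*

$$\mathrm E\,H^2(q[\cdot|x],P_x)\le C(\varepsilon+\alpha),\qquad \mathrm E_x\big\|\mathrm E\big[q[\cdot|x]\,\big|\,x\big]-P_x\big\|_1\le C(\varepsilon+\sqrt\alpha).\tag{3}$$

*Proof.* We may assume $\alpha\le1$. We first analyze the procedure when the provisional label is the true one. Let $(x_0,y_0)\sim D$ be the test pair, and write $P=P_{x_0}$ and $\mathbf x=(x_0,\dots,x_{n-1})$. For $u\in\mathcal Y^n$, let $T(u)=\sum_{i=0}^{n-1}\Phi(x_i,u_i)$. Define

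$$Z'=Z+\Phi(x_0,y_0)=T(y_0,\dots,y_{n-1})+\tau g,\qquad Q(u)\propto\exp\Big(-\frac{\|Z'-T(u)\|^2}{2\tau^2}\Big).$$

The marginal $Q_0$ of $Q$ at index $0$ equals $K_{y_0}$, and it is a function of $(\mathbf x,Z')$. The construction is symmetric in the $n$ indices. We will use this symmetry together with the inequality

$$\sum_i\mathrm{KL}(\nu_i\|\Pi_i)\le\mathrm{KL}(\nu\|\Pi),\tag{4}$$

which holds for the marginals of any distribution $\nu$ when $\Pi$ is a product distribution.

*Step 1: $Q$ is a posterior distribution.* Fix $\mathbf x$. Consider a reference experiment in which the labels have law $\Pi=\prod_ip_{w^\star}[\cdot|x_i]$ and the noise has the density $\varphi$ of $\mathcal N(\tau^2w^\star,\tau^2I)$. Let $f^\star$ be the density of the noisy total in this experiment. As a function of $u$, the joint density $\Pi(u)\varphi(z-T(u))$ is proportional to

$$e^{w^\star\cdot T(u)}\;e^{w^\star\cdot(z-T(u))}\;e^{-\|z-T(u)\|^2/(2\tau^2)}.$$

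The product of the first two factors does not depend on $u$. Thus

$$Q(u)=\Pi(u)\,\varphi(Z'-T(u))/f^\star(Z').\tag{5}$$

Let $f$ be the actual density of $Z'$ given $\mathbf x$. By the data processing inequality,

$$\mathrm E\,\mathrm{KL}(f\|f^\star)\le n\alpha+\tau^2B^2/2\le n(\alpha+m^{-2}).\tag{6}$$

*Step 2: the mean of $Q_0$.* Averaging (5) against $f^\star$ gives $\Pi$, and averaging it against $f$ gives $\mathrm E[Q|\mathbf x]$. Data processing then yields $\mathrm{KL}(\mathrm E[Q|\mathbf x]\,\|\,\Pi)\le\mathrm{KL}(f\|f^\star)$. By (4), (6) and symmetry,

$$\mathrm E\,\mathrm{KL}(\mathrm E[Q_0|\mathbf x]\,\|\,\Pi_0)\le\alpha+m^{-2}.$$

Since $\mathrm E\,\mathrm{KL}(P\|\Pi_0)=\alpha$, the triangle and Jensen inequalities give

$$\mathrm E\,\big\|\mathrm E[Q_0|x_0]-P\big\|_1\le C(\sqrt\alpha+1/m).\tag{7}$$

*Step 3: the spread of $Q_0$.* Given $\mathbf x$, each coordinate of $Z'$ has variance at most $\tau^2+nR^2$. Hence $-\int f\log f\le\frac N2\log(2\pi e(\tau^2+nR^2))$. Using $\varphi\le(2\pi\tau^2)^{-N/2}$ in (5), we obtain

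$$\mathrm E[\mathrm{KL}(Q\|\Pi)\,|\,\mathbf x]\le-\frac N2\log(2\pi\tau^2)-\int f\log f^\star\le\frac N2\log\Big(e+\frac{enR^2}{\tau^2}\Big)+\mathrm{KL}(f\|f^\star).$$

By (4), (6) and symmetry, $\mathrm E\,\mathrm{KL}(Q_0\|\Pi_0)\le C\varepsilon+\alpha$.

Let $\psi$ be the true conditional law of $y_0$ given $(\mathbf x,Z')$. The same calculation applies to the true posterior, with the actual experiment as the reference and thus $f^\star=f$. It gives $\mathrm E\,\mathrm{KL}(\psi\|P)\le C\varepsilon$. Therefore

$$\mathrm E\,H^2(Q_0,P)\le C(\varepsilon+\alpha),\qquad \mathrm E\,H^2(\psi,P)\le C\varepsilon.\tag{8}$$

*Step 4: the provisional label has a second-order effect.* Let $\bar K_y=\mathrm E[K_y|x_0]$. Since $y_0$ is independent of the training data and $Q_0$ is a function of $(\mathbf x,Z')$,

$$P(y)\bar K_y=\mathrm E[1_{y_0=y}\,Q_0\,|\,x_0]=\mathrm E[\psi(y)\,Q_0\,|\,x_0].$$

Moreover $\mathrm E[\psi(y)|x_0]=P(y)$, so

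$$P(y)\big(\bar K_y-\mathrm E[Q_0|x_0]\big)=\mathrm E\big[(\psi(y)-P(y))(Q_0-P)\,\big|\,x_0\big].$$

Take norms, sum over $y$, and average over $x_0$. The result is at most $\mathrm E[\|\psi-P\|_1\|Q_0-P\|_1]$, which is at most $C(\varepsilon+\alpha)$ by (8) and the Cauchy–Schwarz inequality. With (7), this yields

$$\mathrm E\sum_yP(y)\|\bar K_y-P\|_1\le C(\varepsilon+\sqrt\alpha).\tag{9}$$

*Step 5: replacing the true label.* Let $\hat p=p_{\hat w}[\cdot|x_0]$, which is independent of the $K_y$ given $x_0$. We have $\hat p\le2P+(\hat p-2P)_+$. By convexity and (2),

$$H^2(q[\cdot|x_0],P)\le2\sum_yP(y)H^2(K_y,P)+4H^2(\hat p,P),$$

$$\big\|\mathrm E\big[q[\cdot|x_0]\,\big|\,x_0\big]-P\big\|_1\le2\sum_yP(y)\|\bar K_y-P\|_1+4\,\mathrm E[H^2(\hat p,P)\,|\,x_0].$$

Taking expectations and applying (8), (9) and Lemma 1 proves (3). □

Let $q_k$ denote the model (1) trained on $S_k$, with independent noise on each machine.

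**Theorem 2.** *For every distribution $D$, the vote $\bar q=\frac1p\sum_kq_k$ satisfies*

$$\mathcal E\le\mathrm E\|\bar q[\cdot|x]-P_x\|_1\le C\Big(\sqrt{\varepsilon/p}+\varepsilon+\sqrt\alpha\Big).$$

*Proof.* Fix $x$, and let $v=\mathrm E\,H^2(q_k[\cdot|x],P_x)$. Write $q_k[\cdot|x]=a_k+e_k$ with $a_k=\min(q_k[\cdot|x],2P_x)$. By independence, the Cauchy–Schwarz inequality and (2),

$$\mathrm E\Big\|\frac1p\sum_k(a_k-\mathrm Ea_k)\Big\|_1\le\sum_y\sqrt{\frac{\mathrm E(a_1(y)-P_x(y))^2}{p}}\le\sqrt{\frac{6v}{p}}.$$

The corresponding quantity for the $e_k$ is at most $2\,\mathrm E\|e_1\|_1\le4v$. Add the bias, average over $x$, and apply Theorem 1. □

This bound does not involve the number of classes. For $p\le1/\varepsilon$, it is at most of the order of the bound that Lemma 1 gives for pooled training, including the term $\sqrt\alpha$. With two classes, one bit from each machine is enough.

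**Theorem 3.** *Let $\mathcal Y=\{-1,+1\}$. There are fixed weights $\mu_k\ge0$ and local classifiers $h_k:\mathcal X\to\mathcal Y$ such that, for every $D$, the weighted majority vote satisfies*

$$\mathcal E\le C\Big(\sqrt{\varepsilon\log(m)/p}+\varepsilon+\sqrt\alpha\Big).$$

*Proof.* If $p\le C\log m$, use a single machine and Theorem 2. Otherwise, define $\rho$ by $(1+\rho)^{\lfloor p/2\rfloor}=1+\sqrt m$. Then $\rho\le1/8$ and $\rho\le C\log(m)/p$.

The points $\pm m^{-1/2}((1+\rho)^i-1)$, for $0\le i\le\lfloor p/2\rfloor$, divide $[-1,1]$ into at most $p$ intervals $I_k$. They satisfy $|I_k|\le\rho(|t|+m^{-1/2})$ for all $t\in I_k$. Machine $k$ has weight $\mu_k=|I_k|/2$, draws $t_k$ uniformly from $I_k$, and votes

$$h_k(x)=\operatorname{sign}(\xi_k-t_k),\qquad \xi_k=q_k[+1|x]-q_k[-1|x].$$

An unused machine has weight zero.

Fix $x$, and let $\eta=P_x(+1)-P_x(-1)$, $b=|\mathrm E\xi_1-\eta|$ and $s^2=\mathrm E(\xi_1-\eta)^2+1/m$. We compare $M=\sum_k\mu_kh_k(x)$ with $M_0=\sum_k\mu_k\operatorname{sign}(\eta-t_k)$.

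The identity $\frac12\int_{-1}^1\operatorname{sign}(u-t)\,dt=u$ gives $\mathrm EM=\mathrm E\xi_1$ and $\mathrm EM_0=\eta$. At most one term of $M_0$ is random, so $|M_0-\eta|\le\rho(|\eta|+s)$. The terms of $M-M_0$ are independent, and the $k$th is nonzero only when $t_k$ lies between $\eta$ and $\xi_k$. Thus

$$\operatorname{Var}(M-M_0)\le\rho\,\mathrm E\big[|\xi_1-\eta|\,(|\eta|+|\xi_1-\eta|+s)\big]\le\rho(|\eta|s+2s^2).$$

If $|\eta|\ge4b+8\rho s$, a wrong prediction requires $M-M_0$ to deviate from its mean by at least $|\eta|/2$. By Chebyshev's inequality, the excess error at $x$ is then at most

$$4\rho s+\min(|\eta|,\,8\rho s^2/|\eta|)\le C\sqrt\rho\,s.$$

Otherwise it is at most $|\eta|<4b+8\rho s$. Average over $x$ and apply Theorem 1. □

### 3.2 Lower Bounds

From now on, $\mathcal X$ is the unit ball of $\mathbb R^N$, $\Phi(x,+1)=x$ and $\Phi(x,-1)=0$. Ties are resolved in favor of $-1$. A wrong prediction at a point with logit $t=w^\star\cdot x$ costs $\tanh(|t|/2)$.

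Two label distributions whose logits differ by $2\gamma$ have divergence at most $\gamma^2/2$. By Pinsker's inequality, the corresponding laws of $l$ independent labels are at total variation distance at most

$$\gamma\sqrt l/2.\tag{10}$$

The next theorem shows that Theorems 2 and 3 have no counterpart for mixture weights. We construct a problem on which any accurate weight vector must encode a parity. A sum of local vectors cannot do so, by the polynomial argument of Aspnes et al. [3].

**Theorem 4.** *Let $r=\lceil\log_2(4p)\rceil$. Assume that $9r^2\le N\le m$ and $B\ge32r^2\sqrt N\log(4pm)$. For every mixture weight method, there is a well-specified distribution on which*

$$\mathcal E\ge\frac{c}{r^5}\sqrt{\frac Nm}.$$

*This holds even if the input distribution is known.*

*Proof.* Set

$$j=4r^2,\quad \delta=\frac1{2j},\quad G=\Big\lfloor\frac N{2j+1}\Big\rfloor,\quad \bar n=\frac m{3jG},\quad \gamma=\frac1{11r\sqrt{\bar n}},\quad \Lambda=\frac{\log(4pm)}{\delta}.$$

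Then $c\sqrt{N/m}/r\le\gamma\le1$.

*The distributions.* Use $G$ disjoint blocks of coordinates. Write a vector in one block as $v=(a,z_1,\dots,z_j,f_1,\dots,f_j)$, with the convention $f_0=a$. For $i\in[1,j]$ and $s,t\in\{\pm1\}$, define linear forms, which we identify with their coefficient vectors:

$$\sigma_{i,s}(v)=sz_i-(1-\delta)a,\qquad \kappa_{i,s,t}(v)=(1+\delta)a+sz_i+tf_{i-1}+stf_i.$$

The block has $2j$ *signal points* $\gamma\sigma_{i,s}/(4\Lambda)$ and $4j$ *constraint points* $\kappa_{i,s,t}/4$. The input distribution is uniform on all $6jG$ points.

Each block has an independent uniform parameter $\theta\in\{\pm1\}^j$. Let $\chi_i=\theta_1\cdots\theta_i$ and $\chi_0=1$. On that block, set

$$w^\star=4\Lambda(1,\theta_1,\dots,\theta_j,\chi_1,\dots,\chi_j).$$

Then $\|w^\star\|\le4\Lambda\sqrt N\le B$. The logit of a signal point is $\gamma(s\theta_i-1+\delta)$, which equals $\gamma\delta$ when $s=\theta_i$. The logit of a constraint point is

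$$\Lambda\big(\delta+(1+s\theta_i)(1+t\chi_{i-1})\big)\ge\log(4pm).$$

*An accurate vector encodes the parity.* Let $v$ be the restriction of $\sum_kw_k$ to a block. Suppose that $v$ is positive on every constraint point and on every $\sigma_{i,\theta_i}$. Summing $\kappa_{1,s,t}(v)>0$ over $s$ and $t$ gives $a>0$. The constraint with $s=-\theta_i$ and $t=-\chi_{i-1}$ gives

$$\chi_if_i>\chi_{i-1}f_{i-1}+\theta_iz_i-(1+\delta)a>\chi_{i-1}f_{i-1}-2\delta a.$$

Hence $\chi_jf_j>a(1-2j\delta)=0$. It follows that whenever $\chi_jf_j\le0$, the block contributes at least $\tanh(\gamma\delta/2)/(6jG)$ to the excess error.

*The mixture has low degree.* Fix one block, the shared random bits, and the parameters of the other blocks. We generate the samples for all $2^j$ values of $\theta$ on one probability space, using the same inputs and the same labels outside the block.

Generate each constraint label in the block by comparing a uniform variable, common to all $\theta$, with the probability of $+1$. With probability at least $3/4$, all these labels are $+1$ for every $\theta$.

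Let $n_{k,i}$ be the number of examples of machine $k$ at the two signal points of index $i$. Their labels have two possible laws, according to $\theta_i$. Draw both label vectors from a maximal coupling, independently for each $(k,i)$. Let $A_k$ be the set of indices $i$ for which the two vectors differ. For any set $I$ of $r$ indices, (10) gives

$$\Pr[I\subseteq A_k]\le\mathrm E\prod_{i\in I}\frac{\gamma\sqrt{n_{k,i}}}2\le\Big(\frac{\gamma\sqrt{\bar n}}2\Big)^r=(22r)^{-r},$$

where we used Jensen's inequality and the multinomial bound $\mathrm E\prod_{i\in I}n_{k,i}\le\bar n^r$. Since $\binom jr\le(4er)^r$, we get $\Pr[|A_k|\ge r]\le2^{-r}\le1/(4p)$.

Thus, with probability at least $1/2$, every $S_k$ depends on fewer than $r$ coordinates of $\theta$. On this event, the coordinate $f_j$ of $\sum_kw_k$ is a polynomial in $\theta$ of degree less than $r$, whatever the local procedures are.

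*Low degree forces errors.* For such a polynomial, let $E=\{\theta:\chi_jf_j\le0\}$. Suppose that $|E|<\sum_{i\le(j-r)/2}\binom ji$. Then some nonzero multilinear polynomial $h$ of degree at most $(j-r)/2$ vanishes on $E$, so $\sum_\theta\chi_jf_jh^2>0$. This is impossible, because $f_jh^2$ has degree less than $j$ and is orthogonal to $\chi_j$. Therefore

$$\frac{|E|}{2^j}\ge\Pr\Big[\sum_i\theta_i\ge r\Big]\ge\frac3{32},$$

by symmetry and the Paley–Zygmund inequality applied to $(\sum_i\theta_i)^2$.

Summing over the blocks, the excess error averaged over the parameters is at least

$$\frac12\cdot\frac3{32}\cdot\frac{\tanh(\gamma\delta/2)}{6j}\ge\frac c{r^5}\sqrt{\frac Nm}.$$

Some choice of the parameters attains at least this average. □

At $p\approx m/N$, the error of the vote is thus, up to logarithmic factors, the square of the best error that a mixture weight method can guarantee. The obstacle is that a single weight vector must satisfy the constraints and follow the weak signals at the same time. A vote can treat each test point separately.

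Both terms of the voting bound are necessary, even when the scores are arbitrary real numbers.

**Theorem 5.** *There is an absolute constant $c_1$ with the following property. Let $L=\lceil\log_2p\rceil+c_1$, and assume that $L^{c_1}\le N\le m$ and $B\ge L^{c_1}\sqrt N$. For every voting method, there is a well-specified distribution on which*

$$\mathcal E\ge c\Big(\sqrt{\frac N{pm}}+\frac N{L^{c_1}m}\Big).$$

*The first term is also a lower bound for every learner that sees the pooled sample.*

The proof is given in Appendix A.

## 4 Conclusion

We determined the worst-case accuracy of three methods for distributed training of conditional maxent models. Voting among independently trained models matches pooled training on up to about $m/N$ machines, and no further. Averaging weights can lose essentially the whole benefit of the additional data, whatever local training is used. This worst-case ordering is compatible with the good performance of averaging on well-conditioned problems and in the experiments of [15]. It remains open whether the voting rate can be attained in this generality in polynomial time, or with local models of size $O(N)$.

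## A Proof of Theorem 5

*Proof.* It suffices to prove the two terms separately.

For the first term, let $x$ be uniform on the $N$ coordinate vectors. Let $w^\star=\gamma\theta$, with $\theta$ uniform in $\{\pm1\}^N$ and $\gamma=\sqrt{N/(pm)}$. By (10) and Jensen's inequality, changing one sign moves the law of the pooled sample by at most $1/2$ in total variation. Each sign is therefore predicted wrongly with probability at least $1/4$, so the average excess error is at least $\tanh(\gamma/2)/4$.

For the second term, we adapt the construction of Dagan and Feldman [9] and the correlation method of [11, 10]. We take $c_1$ to be a sufficiently large integer.

*Matching moments.* Let $J=3L$. Consider the $J+2$ nodes $-1$, $1$ and $t_i=4i^2$ for $i\in[1,J]$. The divided-difference weights

$$\omega_t=\prod_it_i\Big/\prod_{t'\ne t}(t-t')$$

annihilate all polynomials of degree at most $J$. The weights $\omega_1$ and $\omega_{-1}$ have opposite signs, and

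$$|\omega_{\pm1}|=\frac12\prod_i\Big(1\mp\frac1{t_i}\Big)^{-1},\qquad |\omega_{t_i}|=\frac{t_i}{t_i^2-1}\cdot\frac{2(J!)^2}{(J-i)!\,(J+i)!}\le\frac{32}{15t_i}.$$

Since $\sum_i1/t_i<0.42$, we have $|\omega_{\pm1}|\ge0.3$ and $\sum_t|\omega_t|\le2.4$. Normalize the positive and negative parts, and multiply the nodes by $L$. This gives distributions $F_+$ and $F_-$ on $[-L,4LJ^2]$ with the same first $J$ moments, such that $F_+$ is supported on $[L,\infty)$, $F_+(\{L\})\ge1/4$ and $F_-(\{-L\})\ge1/4$.

*The distributions.* Let $V=2L(4LJ^2)^2$ and $d=100V^3$. Hoeffding's inequality for random sign vectors gives a set $U$ of at least $e^{5V}$ unit vectors in $\mathbb R^d$ with $|u\cdot u'|\le1/(2V)$ for $u\ne u'$.

Use $G=\lfloor N/(2d)\rfloor$ blocks of dimension $2d$. Give each block probability $1/m$, and put the remaining mass at the origin. Each block has independent uniform parameters $u\in U$ and $b\in\{0,1\}$. To draw a point of the block, take $(t,t')$ from $F_+\times F_-$ if $b=0$ and from $F_-\times F_+$ if $b=1$. Then draw

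$$z\sim\mathcal N((tu,t'u),I),\qquad y\text{ uniform in }\{\pm1\},\qquad x=yz.$$

The input is $x/\|x\|$, and we allow the learner to see $x$ itself. The label is drawn from the model with weights $\Lambda(u,0)$ if $b=0$ and $\Lambda(0,u)$ if $b=1$. By Gaussian tail bounds, a value of $\Lambda$ bounded by a fixed power of $L$ makes this label equal to $y$ except with probability $2^{-L}$. For large $c_1$, we have $2d\le L^{c_1}$ and $\|w^\star\|\le B$.

Fix a block. For both values of $b$, the law of $x$ in the block dominates $\frac1{32}\lambda_u$, where $\lambda_u=\mathcal N((Lu,-Lu),I)$. For $x\sim\lambda_u$, with probability at least $0.99$, the logit is at least $1$ if $b=0$ and at most $-1$ if $b=1$. We will show that the probability of predicting $+1$ at $x\sim\lambda_u$, averaged over $u$, changes by at most $1/2$ when $b$ is flipped. Each block then contributes at least $c/m$ to the average excess error, which proves the theorem.

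*One machine.* Except with probability $0.02$, every machine has at most $L$ examples in the block, and all their labels equal the corresponding $y$. At that cost, we replace those labels by $y$ and assume at most $L$ examples per machine.

Condition on the shared random bits, the data outside the block, and the positions and signs $y$ of the examples in the block. These are independent of $(u,b)$. For a fixed test point $x$, the score difference $s_k=g_k(x,+1)-g_k(x,-1)$ is then a function of $L$ independent copies of $z$, some possibly unused. Let $\nu_{u,b}$ be their joint law.

Let $\Delta_u$ be the density of $\nu_{u,0}-\nu_{u,1}$ with respect to the standard Gaussian measure. In $L^2$ of that measure,

$$\langle\Delta_u,\Delta_{u'}\rangle=\iint e^{(\mathbf t\cdot\mathbf t')(u\cdot u')}\,d\sigma(\mathbf t)\,d\sigma(\mathbf t'),\qquad \sigma=(F_+\times F_-)^L-(F_-\times F_+)^L.$$

Here $|\mathbf t\cdot\mathbf t'|\le V$, and $\sigma$ annihilates polynomials of degree at most $J$. Set $\zeta=1/(10p)$. Expanding the exponential gives

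$$\|\Delta_u\|^2\le4e^V,\qquad |\langle\Delta_u,\Delta_{u'}\rangle|\le4\cdot2^{-J}\le\zeta^2/8\quad(u\ne u').$$

Call $u$ *bad* for $(k,x)$ if the probabilities of some set $\{s_k\le a\}$ under $\nu_{u,0}$ and $\nu_{u,1}$ differ by more than $\zeta$. Choose one such set for each bad $u$, and group these sets by Gaussian measure into bins of width $\zeta^2/(16e^V)$.

The sets are nested. By the Cauchy–Schwarz inequality, any one set in a bin therefore gives a difference of at least $\zeta/2$ for every $u$ in that bin. If the bin contains $M$ vectors, then for suitable signs

$$\frac{M^2\zeta^2}4\le\Big\|\sum_u\pm\Delta_u\Big\|^2\le4Me^V+\frac{M^2\zeta^2}8.$$

Hence $M\le32e^V/\zeta^2$. Summing over bins and machines, at most $544p\,e^{2V}/\zeta^4\le e^{3V}$ vectors are bad for a given $x$.

*The vote.* If $x$ were standard Gaussian and independent of $u$, then $u$ would be bad with probability at most $e^{-2V}$. The density of $\lambda_u$ with respect to that Gaussian has second moment $e^{2L^2}$. By the Cauchy–Schwarz inequality, the probability of a bad $u$ when $x\sim\lambda_u$ is at most $e^{L^2-V}\le0.01$.

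Suppose that $u$ is not bad. The scores $s_k$ are independent under our conditioning. Replacing their laws one at a time changes $\Pr[\sum_ks_k\le0]$ by at most $p\zeta=0.1$. Including the exceptional events, the probability of predicting $+1$ changes by at most $0.1+0.01+0.04<1/2$ when $b$ is flipped. □
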